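\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\xbar}{\bar{x}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Order-Optimal Average Consensus using Bounded Transmissions: Clustered versus Locally Tree-Like Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed averaging is studied when each sensor broadcasts one signal of peak power $\rho$ per iteration, and each neighbour receives it separately in independent unit Gaussian noise. The graph is connected and known, the measurements are bounded, and local processing is unrestricted. Speed is measured by the best exponent $R$ with which the error decays as the number of iterations grows. On locally tree-like graphs, which include almost all large regular graphs of any fixed degree, $R$ is shown to be within constant factors of its value on a single link. It is therefore of order $\rho$ at low power, however large the algebraic connectivity. On graphs made of adjoining cliques of size at least $\rho^{-1-\epsilon}$, two-level transmissions achieve order $\sqrt{\rho}$ at low power, and no graph has a larger order with two levels. With $2^b$ levels, the best exponent over all graphs is of order $\min\{b,\ln(1+\sqrt{b\rho})\}$ for every $\rho$, and this order is attained when the cliques are large enough. The upper bounds also hold under an average power constraint, so in these cases bounding the peak power costs at most a constant factor.
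\end{abstract}

\section{Introduction}
A wireless sensor network that has no fusion center must compute the average of its measurements through exchanges between neighbours. Three features of the radio shape these exchanges. The amplifier has a limited peak power, one transmission reaches all the neighbours of the sender, and each neighbour receives it with its own noise. Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{DTBS} analysed a non-linear consensus recursion with these features. They found that bounded transmissions slow the recursion down and that a large algebraic connectivity $\lambda_2$ speeds it up. The second finding agrees with the theory of linear consensus \cite{XB}, which has led to the recommendation of expanders as network topologies \cite{KAM,OS}.

These conclusions concern particular recursions. A designer also needs to know how power and topology limit the \emph{best} algorithm. Two bounds are readily available. Decoding on every link of a spanning tree gives an error exponent of order $\ln(1+\rho)$, where $\rho$ is the peak signal-to-noise ratio (SNR). The cut-set bound on a $d$-regular, $d$-edge-connected graph is $\frac12\ln(1+d\rho)$, since the $d$ neighbours of a sensor together hear it $d$ times. The ratio of the two bounds grows without limit in $d$. The question is whether the neighbours can pool what they hear, given that they must do so over the same noisy links and have their own measurements to send.

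In this paper we answer this question, up to constant factors, for locally tree-like graphs, for graphs with large clusters, and for the best possible graph. The last two cases assume a transmitter with finitely many levels. Throughout, the noise is Gaussian, the graph is known, and any causal local processing is allowed. Let $R$ be the optimal exponent with $2^b$ transmit levels, where $b=\infty$ denotes analog transmission.
\begin{enumerate}
\item \emph{Expansion does not help.} Let the maximum degree be $d$. If all but a fraction $1/d$ of the nodes have a tree as their neighbourhood of radius about $\log_2\log_2 d$, then $R$ is of order $\min\{b,\ln(1+\rho)\}$, with constants independent of $d$ (Theorems \ref{thm:tree} and \ref{thm:basic}). Large random regular graphs thus have the same order of exponent as a path.
\item \emph{Clustering does help.} If $\rho\le1$ and the graph consists of adjoining cliques of size at least $\rho^{-1-\epsilon}$, then $R\ge c_\epsilon\sqrt\rho$ already for $b=1$ (Theorem \ref{thm:cluster}). The speed is proportional to the transmit amplitude, although the capacity of a link is proportional to the power.
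\item \emph{No topology helps more.} For finite $b$ and all $\rho$, the supremum of $R$ over all graphs is of order $\min\{b,\ln(1+\sqrt{b\rho})\}$. Graphs with sufficiently large clusters attain this order (Theorems \ref{thm:all} and \ref{thm:cluster}).
\end{enumerate}
One consequence is that at low SNR a ring lattice of large degree has a much larger exponent than a random regular graph of the same degree and size. This reverses the ranking given by $\lambda_2$.

Section \ref{sec:graph} introduces the two classes of graphs. Section \ref{sec:model} gives the model and discusses earlier work. The upper bounds on $R$ are proved in Section \ref{sec:conv}, and the matching algorithms are constructed in Section \ref{sec:ach}. Section \ref{sec:comp} compares topologies, and Section \ref{sec:concl} concludes.

\subsection*{Notations and Conventions}
Information is measured in nats, and $D(\cdot\|\cdot)$ is relative entropy. The law $\mathcal N(0,v\mathbf I)$ on $\R^T$ is denoted by $\gamma_v$ and its density by $\varphi_v$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while $c_\epsilon$ and $C_\epsilon$ depend only on $\epsilon$. We write $A\asymp B$ for $cB\le A\le CB$. We often use the fact that for independent $A_1,\ldots,A_n$ and any $B$,
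\begin{equation}\label{eq:super}
\sum_{i} I(A_i;B)\le I(A_1,\ldots,A_n;B).
\end{equation}

\section{Review of Network Graph Theory}\label{sec:graph}
The network is a simple undirected graph $\G$ on $N\ge2$ nodes. The neighbours of node $i$ form the set $\Nb_i$, the largest degree is $d_{\max}$, and $\lambda_2$ is the second smallest eigenvalue of the Laplacian.

A node $k$ is \emph{$L$-tree-like} if the edges having an endpoint at distance less than $L$ from $k$ form a tree. Every node is $1$-tree-like. A node that is not $L$-tree-like lies within distance $L$ of a cycle of length at most $2L$. In particular, all nodes are $L$-tree-like when the girth exceeds $2L$.

The graph is \emph{$m$-clustered} if its nodes can be partitioned into cliques of size at least $m$, called clusters, that are connected in the following sense. Two clusters are adjacent if their union is a clique, and the resulting graph on the clusters must be connected. By splitting large clusters we may assume that all have fewer than $2m$ nodes. Every connected graph is $1$-clustered, and the complete graph is $N$-clustered. The \emph{ring lattice} of degree $4m$ joins each node of a cycle to the $2m$ nearest nodes on either side. It is $m$-clustered when $m$ divides $N$, and its $\lambda_2$ tends to zero as $N\to\infty$.

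\section{System Model and Previous Work}\label{sec:model}
\subsection{System Model}
Node $i$ has a measurement $x_i\in[0,1]$, and every node must estimate $\xbar=N^{-1}\sum_i x_i$. In iteration $t=1,\ldots,T$, node $j$ transmits a real number $u_j(t)$, and each $i\in\Nb_j$ receives
\begin{equation}\label{eq:channel}
y_{ij}(t)=u_j(t)+n_{ij}(t).
\end{equation}
An algorithm consists of measurable transmit functions
\begin{equation}\label{eq:alg}
u_i(t)=h_{i,t}\big(x_i,\omega,\{y_{ij}(t'):j\in\Nb_i,\ t'<t\}\big)
\end{equation}
and of estimates $\hat x_i$, each computed from $x_i$, $\omega$ and everything node $i$ has received. Here $\omega$ is the randomness of the algorithm, independent of the measurements and the noise.

\noindent\textbf{Assumptions}\\
\textbf{(A1) Known Graph:} $\G$ is connected. The algorithm may depend on $\G$ and $T$.\\
\textbf{(A2) Independent Noise:} The $n_{ij}(t)$ are $\mathcal N(0,1)$, independent across ordered pairs $(i,j)$ and across time.\\
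\textbf{(A3) Bounded Transmissions:} $u_i(t)\in\Ac_b$. For a positive integer $b$, the set $\Ac_b$ consists of $2^b$ equally spaced points from $-\sqrt\rho$ to $\sqrt\rho$. For analog transmission, $\Ac_\infty=[-\sqrt\rho,\sqrt\rho]$.

All our upper bounds on the exponent remain valid under the following weaker form of \textbf{(A3)}.\\
\textbf{(A3$'$) Average Power:} $\sum_t\E[u_i^2(t)]\le T\rho$ for every node and all measurements. If $b<\infty$, then $u_i(t)$ lies in a fixed set of at most $2^b$ points.

The smallest worst-case mean square error (MSE) and its exponent are
\begin{equation}
\xi(T)=\inf_{\rm algorithms}\ \sup_{x\in[0,1]^N}\ \max_i\ \E[(\hat x_i-\xbar)^2],\qquad
R=\lim_{T\to\infty}\frac{-\ln\xi(T)}{2T}.
\end{equation}
We do not need this limit to exist. Upper bounds on $R$ are proved for the upper limit, and lower bounds for the lower limit. The graph is fixed as $T\to\infty$, so $R$ does not reflect start-up delays such as the diameter.

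\subsection{Previous Work}
The algorithm of \cite{DTBS} is the case of \eqref{eq:alg} in which $u_i(t)=h(x_i(t))$ and
\[
x_i(t+1)=x_i(t)-\alpha(t)\sum_{j\in\Nb_i}\big[h(x_i(t))-y_{ij}(t)\big].
\]
As in the linear case \cite{KM} and the extension \cite{DTBS2}, the states converge to a random limit with mean $\xbar$. Other algorithms for noisy links are analysed in \cite{RW,NW} and surveyed in \cite{survey}. Coding is used for averaging over erasure networks in \cite{CCFG}. Bounds for all algorithms appear in \cite{ASD,CD,XR}. They treat point-to-point links and are based on cuts, as are the bounds for computing sums in \cite{JWG,ZS}.

The binary analogue of \eqref{eq:channel} is the noisy broadcast model studied in \cite{Gal,KuM,GKS,DKMR}. That work concerns one-bit inputs at a fixed noise level. The idea of letting many listeners form noisy totals and then pooling their reports comes from \cite{KuM,GKS}, and is related to the CEO problem \cite{BZV}. Gains from many weak relays serving a single source are studied in \cite{ND}. Our algorithm also borrows phase modulation of sensor data \cite{TN}, estimation of a phase from its multiples \cite{Kit}, and decoding of sums of codewords \cite{NG}.

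The closest precedent for our upper bounds is the analysis of the relay channel by Liu and \"Ozg\"ur \cite{LO}, which builds on \cite{LvHV,WO}. They compare one relay with a less noisy observer. Lemma \ref{lem:smooth} is a form of the reverse hypercontractive estimate they use, and Theorem \ref{thm:all} is a network counterpart of their Corollary 7. What is added here is a comparison that tolerates arbitrary interaction among many relays, a budget that each relay must divide among all the nodes it hears, and a recursion over neighbourhoods that removes the dependence on the degree. To our knowledge, none of the three results listed in the introduction has appeared before.

\section{Limits on Consensus with Bounded Transmissions and Communication Noise}\label{sec:conv}
A listener can improve the network's view of a sender only by passing on information about its own noise on that link. We will measure this information and show that little of it is available.

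\subsection{A Result on Gaussian Measures}
\begin{thm}[Talagrand \cite{Tal}]\label{thm:tal}
For every probability law $\nu$ on $\R^T$ there is a coupling of $z\sim\gamma_v$ and $\tilde z\sim\nu$ such that $\E\|z-\tilde z\|^2\le2v\,D(\nu\|\gamma_v)$.
\end{thm}
The coupling can be chosen measurably in $\nu$ \cite[Corollary 5.22]{Vil}. The theorem implies that the mean of $\nu$ has squared norm at most $2vD(\nu\|\gamma_v)$.

\begin{lem}\label{lem:smooth}
Let $\nu$ have density $f$ with respect to $\gamma_v$. Let $0<\tau<v$, and let $\eta\sim\gamma_\tau$ and $z'\sim\gamma_{v-\tau}$ be independent. Then
\[
-\E\ln\E[f(\eta+z')\mid\eta]\le\frac{\tau}{v-\tau}\,D(\nu\|\gamma_v).
\]
\end{lem}
\begin{IEEEproof}
Put $\kappa=\tau/v$. The law of $\eta$ given $\eta+z'=z$ is $\mathsf K(z)=\mathcal N(\kappa z,\kappa(1-\kappa)v\mathbf I)$. This kernel maps $\gamma_v$ to $\gamma_\tau$, and it maps $\nu$ to the law with density $\E[f(\eta+z')\mid\eta]$ with respect to $\gamma_\tau$. The left side is therefore $D(\mathsf K\gamma_v\|\mathsf K\nu)$. By joint convexity, it is at most $\kappa\E\|z-\tilde z\|^2/(2(1-\kappa)v)$ for any coupling of $\gamma_v$ and $\nu$. Now apply Theorem \ref{thm:tal}.
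\end{IEEEproof}

\subsection{Decomposition of the Channel Noise}
Fix an algorithm, and let the $x_i$ be independent and uniform on $[0,1]$. In this section, laws and mutual informations are conditioned on $(x,\omega)$, except where conditioning on only $x_{-k}=\{x_j\}_{j\ne k}$ and $\omega$ is displayed. Signals without a time index are vectors in $\R^T$.

Fix $L\ge1$ and split each noise vector into independent layers, $n_{ij}=z^0_{ij}+\cdots+z^L_{ij}$, where $z_{ij}^\ell\sim\gamma_{v_\ell}$ and
\[
v_0=\tfrac12,\qquad v_1=2^{-L},\qquad v_\ell=2^{\ell-L-2}\quad(2\le\ell\le L).
\]
Let $y^\ell_{ij}=u_j+z^0_{ij}+\cdots+z^\ell_{ij}$, so that $y_{ij}^L=y_{ij}$, and let $V_j=\{y^0_{ij}\}_{i\in\Nb_j}$. By causality, the joint density of these signals is
\begin{equation}\label{eq:factor}
\prod_j\Big[\prod_{i\in\Nb_j}\varphi_{v_0}(y^0_{ij}-u_j)\Big]\ \prod_j\prod_{i\in\Nb_j}\prod_{\ell=1}^L\varphi_{v_\ell}(y^\ell_{ij}-y^{\ell-1}_{ij}).
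\end{equation}
The factor in brackets belongs to node $j$ and involves only $V_j$ and $\{y^L_{ji}\}_{i\in\Nb_j}$. Thus the link from $j$ to $i$ is a chain of variables $y^0_{ij},\ldots,y^L_{ij}$ joining the factor of $j$ to the factor of $i$. Conditioning on a variable \emph{cuts} its chain at that point. Variables in different components of what remains are conditionally independent.

For a node $k$ and $1\le\ell\le L$, define
\begin{align*}
\Gamma_k^\ell&=\{V_j:{\rm dist}(j,k)\ge\ell\},&
Z_k^\ell&=\{z^l_{kj}:l>\ell,\ j\in\Nb_k\},\\
O_k^\ell&=\big(\Gamma_k^\ell,\ \{y^\ell_{kj}\}_{j\in\Nb_k},\ \{z^l_{ik}\}_{l<\ell,\,i\in\Nb_k}\big),&
\Fc_k^\ell&=(Z_k^\ell,O_k^\ell).
\end{align*}
The collection $\Fc_k^\ell$ determines $u_k$, so it is equivalent to
\begin{equation}\label{eq:Fequiv}
\big(\Gamma_k^\ell,\ \{y^l_{kj}\}_{l\ge\ell,\,j\in\Nb_k},\ \{y^l_{ik}\}_{l<\ell,\,i\in\Nb_k}\big).
\end{equation}
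For a listener $i\in\Nb_k$, let
\[
a_\ell(i,k)=I(z^\ell_{ik};\Fc_k^\ell).
\]
This measures how much of the noise with which $i$ hears $k$ becomes known to $k$ or to nodes at distance at least $\ell$ from $k$. Each listener has a limited total of this quantity. Put
\begin{equation}
H=\min\big\{b,\ \tfrac12\ln(1+2d_{\max}\rho)\big\}.
\end{equation}

\begin{lem}\label{lem:budget}
For every node $i$ and $1\le\ell\le L$, we have $\sum_{k\in\Nb_i}a_\ell(i,k)\le TH$.
\end{lem}
\begin{IEEEproof}
Conditioning on $V=\{V_j\}_j$ cuts every link. Hence the collections $\zeta_i=\{z^l_{ij}:l\ge1,\ j\in\Nb_i\}$ are independent across $i$ given $V$. By \eqref{eq:Fequiv}, $\Fc_k^\ell$ is a function of $V$, $\{z^l_{ik}\}_{1\le l<\ell}$ and $\{\zeta_j\}_{j\ne i}$. It follows that $a_\ell(i,k)\le I(\{z^l_{ik}\}_{l\ge1};V)$. By \eqref{eq:super}, the sum over $k$ is at most $I(\zeta_i;V)$.

The same factorization, up to time $t-1$, shows that the pairs $(\zeta_j,V_j(t))$ are independent across $j$ given $V(1),\ldots,V(t-1)$. Therefore
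\[
I(\zeta_i;V)=\sum_tI\big(\zeta_i;V_i(t)\mid V(1),\ldots,V(t-1)\big)\le\sum_tI(u_i(t);V_i(t)).
\]
Each term is at most $b$. It is also at most $\frac12\ln(1+2d_{\max}\E[u_i^2(t)])$, because $V_i(t)$ consists of at most $d_{\max}$ copies of $u_i(t)$ in independent noise of variance $1/2$. Concavity and \textbf{(A3$'$)} complete the proof.
\end{IEEEproof}

The next lemma replaces the cut-set bound around one node. All its listeners together are worth a single observer with reduced noise, plus a fraction of the information they pass on about their noise.

\begin{lem}\label{lem:cut}
Let $k$ be $L$-tree-like, $r\in\Nb_k$ and $1\le\ell\le L$. Let $q\ge1$ be an integer and $\tau=v_\ell/(2q)$. Put $W=u_k+\eta$, where $\eta\sim\gamma_\tau$ is independent of all other variables, and $Y_r=\{y_{rj}\}_{j\in\Nb_r}$. Then
\begin{equation}\label{eq:cut}
I\big(x_k,Z_k^\ell;\ O_k^\ell,W,Y_r\ \big|\ x_{-k},\omega\big)\le\frac T2\ln\Big(1+\frac{3q\rho}{v_\ell}\Big)+\frac1{2q-1}\sum_{i\in\Nb_k}a_\ell(i,k).
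\end{equation}
\end{lem}
\begin{IEEEproof}
Write $Z,O,\Fc,v$ for $Z_k^\ell,O_k^\ell,\Fc_k^\ell,v_\ell$. Let $o_i=\sum_{l<\ell}z^l_{ik}$, which is a function of $O$, and let $W'=y^\ell_{rk}-o_r=u_k+z^\ell_{rk}$. Denote by $\mathsf P$ the law of $(Z,O,W,W',Y_r)$.

We define a second network in which nobody hears $k$. Draw $u'\sim\gamma_\rho$ and $z_i'\sim\gamma_{v-\tau}$ independently, and set
\[
W=u'+\eta,\qquad y^\ell_{rk}=u'+o_r+z^\ell_{rk},\qquad y^\ell_{ik}=W+o_i+z'_i\quad(i\in\Nb_k,\ i\ne r).
\]
Everything else is generated as before. Let $\mathsf Q$ be the resulting law of the same variables, still with $W'=y^\ell_{rk}-o_r$. Under $\mathsf Q$, the variable $Z$ has its original law and is independent of $(O,W,W',Y_r)$, whose law does not depend on $x_k$. The left side of \eqref{eq:cut} is therefore at most $\E[D(\mathsf P\|\mathsf Q)]$.

To compute the likelihood ratio, fix $\Fc$ and set aside the layer-$\ell$ factors of the links leaving $k$. The links that remain uncut avoid $k$ and have senders at distance less than $\ell$ from $k$. They belong to the tree around $k$, so different neighbours of $k$ lie in different components. Integrate out all variables in the component of $i$ except $y^\ell_{ik}$, keeping also $Y_r$ when $i=r$. This leaves a function $\psi_i(y^\ell_{ik})$ that depends on $\Fc$ and is the same under $\mathsf P$ and $\mathsf Q$. After integrating over $y^\ell_{ik}$ for $i\neq r$ and cancelling common factors, we obtain
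\begin{equation}\label{eq:ratio}
\frac{d\mathsf P}{d\mathsf Q}=\frac{\varphi_\tau(W-u_k)\,\varphi_v(W'-u_k)}{\chi(W,W')}\ \prod_{i\in\Nb_k\setminus\{r\}}\frac{\int\varphi_v(z)\,\psi_i(u_k+o_i+z)\,dz}{\int\varphi_{v-\tau}(z)\,\psi_i(u_k+o_i+\eta+z)\,dz},
\end{equation}
where $\chi$ is the Gaussian density of $(W,W')$ under $\mathsf Q$.

Put $\lambda=1/\tau+1/v\le3q/v$. Under $\mathsf P$, the pair $(\eta(t),z^\ell_{rk}(t))$ is independent of $u_k(t)$. The expected logarithm of the first ratio in \eqref{eq:ratio} is thus a sum of Gaussian relative entropies,
\[
\sum_t\Big[\frac12\ln(1+\lambda\rho)+\frac{\lambda(\E[u_k^2(t)]-\rho)}{2(1+\lambda\rho)}\Big]\le\frac T2\ln(1+\lambda\rho).
\]
Next, the law $\nu_i$ of $z^\ell_{ik}$ given $\Fc$ has density proportional to $\varphi_v(z)\psi_i(u_k+o_i+z)$, and $\eta$ is independent of $\Fc$. By Lemma \ref{lem:smooth}, the expected logarithm of the $i$th ratio in the product is at most
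\[
\frac{\tau}{v-\tau}\,\E[D(\nu_i\|\gamma_v)]=\frac{a_\ell(i,k)}{2q-1}.
\]
Adding these bounds gives \eqref{eq:cut}.
\end{IEEEproof}

\subsection{Mean Square Error on an Arbitrary Graph}
For $r\ne k$, the quantity $N\hat x_r-\sum_{j\ne k}x_j$ estimates $x_k$ with MSE $N^2\E[(\hat x_r-\xbar)^2]$. The differential entropy of $x_k$ is zero, so the Gaussian maximum entropy bound gives
\begin{equation}\label{eq:rd}
\E[(\hat x_r-\xbar)^2]\ge\frac1{2\pi eN^2}\exp\big(-2I(x_k;\hat x_r\mid x_{-k},\omega)\big).
\end{equation}

\begin{thm}\label{thm:all}
Let \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3$'$)} hold. For all integers $T,q\ge1$,
\begin{equation}\label{eq:all}
\xi(T)\ge\frac1{2\pi eN^2}\Big[(1+6q\rho)\,e^{2H/q}\Big]^{-T}.
\end{equation}
Moreover, $R\le C\min\{b,\ln(1+\rho+\sqrt{H\rho})\}$. In particular, if $b<\infty$, then on every graph
\begin{equation}\label{eq:allb}
R\le C\min\{b,\ln(1+\sqrt{b\rho})\}.
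\end{equation}
\end{thm}
\begin{IEEEproof}
Take $L=1$, so that $v_1=1/2$. Summing Lemma \ref{lem:budget} over all listeners shows that some sender $k$ has $\sum_{i\in\Nb_k}a_1(i,k)\le TH$. Lemma \ref{lem:cut} and \eqref{eq:rd} then give \eqref{eq:all}, and hence $R\le\frac12\ln(1+6q\rho)+H/q$. Choose $q=\lceil\sqrt{H/\rho}\,\rceil$ if $H\rho\le1$, and $q=\lceil H\rceil$ otherwise. In both cases the bound is at most $C\ln(1+\rho+\sqrt{H\rho})$.

Given $x_{-k}$, $\omega$ and all the noise, $\hat x_r$ is a function of $u_k$, which takes at most $2^{bT}$ values. So \eqref{eq:rd} also gives $R\le b$. Finally, \eqref{eq:allb} follows from $1+\rho+\sqrt{b\rho}\le(1+\sqrt{b\rho})^2$.
\end{IEEEproof}

\subsection{Mean Square Error on Locally Tree-Like Graphs}
Lemma \ref{lem:cut} limits what a node can reveal about its noise as well as about its measurement. It can therefore be fed back into itself. The difficulty is that each neighbour $i$ of $k$ sees $k$ through a different link and may act on what it sees. The next proof replaces all these views by one passive observer.

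\begin{lem}\label{lem:step}
Let $k$ be $L$-tree-like, $1\le\ell<L$, and let $q\ge1$ be an integer. Then
\[
\sum_{i\in\Nb_k}a_{\ell+1}(k,i)\le\frac T2\ln\Big(1+\frac{3q\rho}{v_\ell}\Big)+\frac3q\sum_{i\in\Nb_k}a_\ell(i,k).
\]
\end{lem}
\begin{IEEEproof}
Use the notation of Lemma \ref{lem:cut} and its proof. Fix $i\in\Nb_k$. Split $z^\ell_{ik}$ further into independent pieces $\eta_1,\ldots,\eta_{2q}$ with law $\gamma_\tau$. Then $\tilde y=u_k+o_i+\eta_1+\eta_2$ is a variable on the chain from $k$ to $i$.

Condition on $\Gamma_k^\ell$, $y^\ell_{ki}$ and $\tilde y$. This cuts both links between $k$ and $i$, and every link whose sender is at distance at least $\ell$ from $k$. Since $k$ is $L$-tree-like and $L\ge2$, the component of $k$ contains neither $i$ nor any neighbour of $i$ other than $k$. The variable $z^{\ell+1}_{ki}=y^{\ell+1}_{ki}-y^\ell_{ki}$ is determined by this component. On the other hand, $\Gamma_i^{\ell+1}\subseteq\Gamma_k^\ell$, and by \eqref{eq:Fequiv} every other variable of $\Fc_i^{\ell+1}$ is either conditioned on or lies outside this component. Hence
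\begin{equation}\label{eq:markov}
a_{\ell+1}(k,i)\le I(z^{\ell+1}_{ki};\Gamma_k^\ell,y^\ell_{ki},\tilde y)\le I(z^{\ell+1}_{ki};\,O,\ u_k+\eta_1+\eta_2).
\end{equation}

Apply Theorem \ref{thm:tal} to the law of $\eta_1$ given $\Fc$. It provides a variable $\eta\sim\gamma_\tau$, independent of $\Fc$, such that $e=\eta_1-\eta$ satisfies
\begin{equation}\label{eq:e}
\E\|e\|^2\le2\tau I(\eta_1;\Fc).
\end{equation}
We draw $\eta$ independently of all other variables given $(\Fc,\eta_1)$. With $W=u_k+\eta$, we have $u_k+\eta_1+\eta_2=W+(e+\eta_2)$. By \eqref{eq:markov} and the chain rule,
\begin{equation}\label{eq:two}
a_{\ell+1}(k,i)\le I(z^{\ell+1}_{ki};O,W)+I(\Fc,\eta_1,\eta;\ e+\eta_2).
\end{equation}
Let $\nu$ be the law of $\eta_2$ given $(\Fc,\eta_1)$, and let $\bar\nu$ be its mean. The translate of $\nu$ by $e$ has relative entropy from $\gamma_\tau$ equal to
\[
D(\nu\|\gamma_\tau)+\frac{\|e\|^2+2\langle e,\bar\nu\rangle}{2\tau}\le2D(\nu\|\gamma_\tau)+\frac{\|e\|^2}{\tau},
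\]
where we used $\|\bar\nu\|^2\le2\tau D(\nu\|\gamma_\tau)$. Together with \eqref{eq:e}, this bounds the last term of \eqref{eq:two} by
\[
2I(\eta_2;\Fc,\eta_1)+2I(\eta_1;\Fc)=2I(\eta_1,\eta_2;\Fc)\le\frac2q\,a_\ell(i,k).
\]
The final inequality is \eqref{eq:super} for the $q$ pairs of pieces, which play symmetric roles and affect $\Fc$ only through their sum.

The joint law of $(\Fc,W)$ is that of Lemma \ref{lem:cut}, whichever $i$ was fixed. So by \eqref{eq:super}, the first terms on the right of \eqref{eq:two} sum over $i$ to at most $I(Z;O,W)$. This is at most the left side of \eqref{eq:cut}. The claim follows because $2/q+1/(2q-1)\le3/q$.
\end{IEEEproof}

\begin{thm}\label{thm:tree}
Let \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3$'$)} hold, with any $b\le\infty$. Suppose that $L\ge1$, that $2\le d_{\max}\le2^{2^L}$, and that at most $N/d_{\max}$ nodes fail to be $L$-tree-like. Then for every $T$,
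\[
\xi(T)\ge\frac{(1+288\rho)^{-4T}}{2\pi eN^2},\qquad\text{and hence}\qquad R\le2\ln(1+288\rho).
\]
\end{thm}
\begin{IEEEproof}
Write $d=d_{\max}$. For integers $q_\ell$ to be chosen, let
\[
J_\ell=\frac1{NT}\sum_k\sum_{i\in\Nb_k}a_\ell(i,k),\qquad \Phi_\ell(J)=\frac12\ln\Big(1+\frac{3q_\ell\rho}{v_\ell}\Big)+\frac{3J}{q_\ell}.
\]
Lemma \ref{lem:budget} gives $J_1\le H$. Using Lemma \ref{lem:step} at the tree-like nodes and Lemma \ref{lem:budget} at the others gives $J_{\ell+1}\le\Phi_\ell(J_\ell)+H/d$. At least half of the nodes are tree-like, so one of them, say $k$, has $\sum_ia_L(i,k)\le2TJ_L$. For any $r\in\Nb_k$, Lemma \ref{lem:cut} then gives
\[
I(x_k;\hat x_r\mid x_{-k},\omega)\le T\Phi_L(J_L).
\]

Choose $q_{L-j}=3\cdot2^{2^j+2}$ for $0\le j<L$, and note that $v_{L-j}\ge2^{-j-2}$. Let
\[
w_j=\prod_{0\le l<j}\frac3{q_{L-l}}=2^{-(2^j+2j-1)}.
\]
Then $\sum_{j\ge1}w_j\le1$ and $w_L\le1/d$. Unrolling the recursion yields
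\[
\Phi_L(J_L)\le\sum_{j=0}^{L-1}\frac{w_j}2\ln\big(1+2^{2^j+j-1}\cdot288\rho\big)+\frac{2H}d.
\]
Now use $\ln(1+Ky)\le K\ln(1+y)$ for $K\ge1$. The $j$th term is at most $2^{-j-1}\ln(1+288\rho)$, and $2H/d\le\ln(1+2\rho)$. Thus $\Phi_L(J_L)\le2\ln(1+288\rho)$, and \eqref{eq:rd} completes the proof.
\end{IEEEproof}

The hypothesis is mild. For example, girth $9$ suffices for all degrees up to $65536$.

\section{Consensus Algorithms that Attain the Limits}\label{sec:ach}
In this section \textbf{(A1)}--\textbf{(A3)} hold. For $2\le p\le2^b$, the set $\Ac_b$ contains $p$ equally spaced points with spacing $\Delta\ge\sqrt\rho/p$. We use them to send \emph{symbols} from $\{0,\ldots,p-1\}$. Whenever a node combines signals from a set that includes itself, it simulates the channel \eqref{eq:channel} for its own term.

\subsection{From Noisy Sums to Exponential Convergence}
We first show that it is enough to compute sums of symbols with a small constant MSE.

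\begin{lem}\label{lem:code}
Let $p\ge2$, $n\ge24$ and $M=\lfloor p^{n/8}\rfloor$. There is a code $\mathbf c:\{0,\ldots,M\}\to\{0,\ldots,p-1\}^n$ with the following property. Let $\mu_1,\ldots,\mu_s$ be non-negative integers with sum at most $M$. Suppose that a node knows $s$ and observes $\sum_j\mathbf c(\mu_j)$ with independent coordinate errors of mean square at most $10^{-4}$. Then it can recover $\sum_j\mu_j$ with error probability at most $p^{-n/10}$.
\end{lem}
\begin{IEEEproof}
After the observation is rounded to integers, the error $\mathbf e$ has independent coordinates with $\E[e_t^2]\le4\cdot10^{-4}$. Let
\[
\Ec=\Big\{\mathbf e\in\mathbb Z^n:\ \prod_t(1+120e_t^2)\le p^{n/5}\Big\}.
\]
Markov's inequality gives $\Pr[\mathbf e\notin\Ec]\le p^{-n/5}(1.048)^n\le p^{-n/10}$. Since $\sum_{e\in\mathbb Z}(1+120e^2)^{-1}<1.03$, we also have $|\Ec|\le p^{n/5}(1.03)^n\le p^{n/4}$.

Take a prime $P\in[p^{3n/4},2p^{3n/4}]$, and draw $w_0\in\mathbb Z_P$ and $\mathbf w\in\mathbb Z_P^n$ uniformly. Distinct elements of $\Ec$ are distinct modulo $P$. So the probability that $\langle\mathbf w,\mathbf e-\mathbf e'\rangle\in[-M,M]$ modulo $P$ for some distinct $\mathbf e,\mathbf e'\in\Ec$ is at most $|\Ec|^2(2M+1)/P\le3p^{-n/8}$. The $p^n$ values $w_0+\langle\mathbf w,\mathbf c\rangle$, for $\mathbf c\in\{0,\ldots,p-1\}^n$, are uniform and pairwise independent. By Chebyshev's inequality, they miss some element of $\{0,\ldots,M\}$ with probability at most $(M+1)P/p^n\le4p^{-n/8}$. Since $7p^{-n/8}<1$, we can fix $(w_0,\mathbf w)$ for which neither event occurs.

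Choose $\mathbf c(\mu)$ with $w_0+\langle\mathbf w,\mathbf c(\mu)\rangle\equiv\mu$. From its rounded observation the node computes $\sum_j\mu_j+\langle\mathbf w,\mathbf e\rangle$ modulo $P$. This determines $\sum_j\mu_j$ whenever $\mathbf e\in\Ec$.
\end{IEEEproof}

Suppose that a cluster is divided into groups. A \emph{frame} is a procedure inside the cluster in which every node starts with an arbitrary symbol and ends with an estimate of the sum of the symbols in each group, each estimate having MSE at most $10^{-4}$.

\begin{lem}\label{lem:net}
Let $\G$ be $m$-clustered and $2\le p\le2^b$. Suppose that every cluster has a frame of at most $F$ iterations, where $Fm\rho\ge10^4p^2$. Then $R\ge(\ln p)/(1800F)$.
\end{lem}
\begin{IEEEproof}
Fix a large $n$, and let $p'=\lfloor p^{n/30}\rfloor$, so that $Np'\le M$. We first add integers less than $p'$, one from each node.

By running $n$ independent frames on the codewords of Lemma \ref{lem:code}, all nodes of a cluster learn its group sums, and hence its total. A cluster can also send an integer at most $M$, known to all its nodes, to the adjacent clusters in $nF$ iterations. To do so, all its nodes repeat each symbol of the codeword $F$ times. A receiver that averages these signals has MSE at most $p^2/(Fm\rho)\le10^{-4}$ per symbol, so Lemma \ref{lem:code} applies again.

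Pass partial sums up a spanning tree of the clusters, and pass the total back down. All values are clipped to $[0,Np']$. There are at most $2N^2$ decoding operations, so each node obtains the total with MSE at most $2N^2p^{-n/10}(Np')^2$. This is below $10^{-4}$ for large $n$. Successive additions can be pipelined. In each period of $3nF$ iterations, a cluster computes one internal sum, sends one value up and sends one value down. Thus $n'$ additions take at most $3nF(n'+2N)$ iterations, and their errors are independent.

Now apply Lemma \ref{lem:code} with parameters $(p',n')$ to these additions. Let $M'=\lfloor(p')^{n'/8}\rfloor$, and let node $j$ encode $\mu_j=\lfloor x_jM'/N\rfloor$. Each node decodes $\sum_j\mu_j$ and divides by $M'$. Its MSE for $\xbar$ is at most $(N/M')^2+(p')^{-n'/10}$. Letting $n'\to\infty$ gives $R\ge(\ln p')/(60nF)$, and letting $n\to\infty$ gives the claim.
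\end{IEEEproof}

\begin{thm}\label{thm:basic}
Under \textbf{(A1)}--\textbf{(A3)}, every graph has $R\ge c\min\{b,\ln(1+\rho)\}$. On the graphs of Theorem \ref{thm:tree}, $R\asymp\min\{b,\ln(1+\rho)\}$.
\end{thm}
\begin{IEEEproof}
Use Lemma \ref{lem:net} with single nodes as clusters, for which a frame needs no communication. Take $p=\min\{2^b,\max\{2,\lfloor\sqrt\rho\rfloor\}\}$ and $F=\lceil10^4p^2/\rho\rceil$. The matching upper bound follows from Theorems \ref{thm:all} and \ref{thm:tree}.
\end{IEEEproof}

\subsection{Pooling Noisy Observations in a Clique}
The gain from clustering rests on the next lemma. It says that $m$ noisy copies of a number can be combined, with MSE of the optimal order $1/m$, using only a constant number of transmitted bits per node. This holds even when none of these bits can be decoded on any link.

\begin{lem}\label{lem:pool}
Consider a clique with at least $m\ge2$ nodes and unknown real numbers $\theta_1,\ldots,\theta_g$. Suppose that every node observes each $\theta_j$ in $\mathcal N(0,1)$ noise, all these noises being independent. There is an absolute constant $C_0\ge1$ such that every node can estimate each $\theta_j$ with MSE at most $C_0/m$, using
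\begin{enumerate}
\item[(a)] at most $C_\epsilon g$ iterations and only the levels $\pm\sqrt\rho$, if $m\ge\rho^{-1-\epsilon}$ with $\epsilon>0$;
\item[(b)] $\lceil4g/b\rceil+2$ iterations, if $b<\infty$ and $m\ge m_0(b,\rho,g)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
\emph{Reduction to phases.} Fix one of the numbers, $\theta$, and let $w_k$ be its observation at node $k$. Suppose that a node knows $\beta\theta+e$ modulo $2\pi$, where $|e|\le\pi$, and has a rough estimate $\theta^\circ$. Let $\hat\theta$ be the point of $\theta+(e+2\pi\mathbb Z)/\beta$ nearest to $\theta^\circ$. Its error equals $e/\beta$ if $|e|$ and $\beta|\theta^\circ-\theta|$ are both less than $\pi/2$, and is never more than $|\theta^\circ-\theta|+\pi/\beta$. Hence
\begin{equation}\label{eq:unwrap}
|\hat\theta-\theta|\le3|e|/\beta+3|\theta^\circ-\theta|\,\mathbf 1\{\beta|\theta^\circ-\theta|\ge\pi/2\}.
\end{equation}
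We will construct a \emph{run} that, for any $0<\beta\le1$, gives every node $\beta\theta$ modulo $2\pi$ with
\begin{equation}\label{eq:fourth}
\E[e^4]\le C/m^2.
\end{equation}
Two runs per number suffice. With $\beta=m^{-1/4}$ and $\theta^\circ=w_k$, \eqref{eq:unwrap} gives an estimate whose error has fourth moment at most $C/m$. Using this estimate as $\theta^\circ$ with $\beta=1$ gives MSE at most $C/m$.

\emph{Stage zero.} Exactly $m$ nodes transmit. To \emph{send a phase} $\phi$, a node draws two random signs with means $\cos\phi$ and $\sin\phi$, regarded as the real and imaginary parts of one complex number. In stage zero, node $k$ sends the phase $\beta w_k$. Let $B_j$ be the average of the complex numbers drawn in stage $j$, and let $\Theta_j=\arg B_j$. Let $\varepsilon_j$ be the distance of $B_j$ from its mean given the transmissions of earlier stages. We have $\E[B_0]=e^{-\beta^2/2}e^{\ii\beta\theta}$, whose modulus exceeds $0.6$. Whenever the $m$ numbers are conditionally independent, as they are in stage zero, Hoeffding's inequality gives
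\begin{equation}\label{eq:hoef}
\Pr[\varepsilon_j>t]\le4e^{-mt^2/4}.
\end{equation}
If the mean has modulus at least $0.6$ and $\varepsilon_j\le0.1$, then $|B_j|\ge1/2$, and $\Theta_j$ is within $3\varepsilon_j$ of the argument of the mean.

\emph{Part (a).} Put $\kappa=\epsilon/(3+3\epsilon)$, so that $m\rho\ge m^{3\kappa}$. Let $K=\lceil m^\kappa\rceil\ge2$, and let $s$ be the least integer with $K^s\ge\sqrt m$. Then $s\le\min\{C_\epsilon,m\}$. Each sign is transmitted at amplitude $\sqrt\rho$ and repeated $\lceil384K^2\ln m/(m\rho)\rceil\le C_\epsilon$ times. By averaging what it hears in stage $j$, node $k$ obtains $B_j+\nu_{kj}$. The $\nu_{kj}$ are independent circular complex Gaussian variables, and $\Pr[|\nu_{kj}|>1/(8K)]\le m^{-3}$. Let $\alpha_{kj}=\arg(B_j+\nu_{kj})$. In stage $j+1$, for $0\le j<s$, node $k$ sends the phase $K\alpha_{kj}$. The numbers drawn are independent given earlier transmissions, so \eqref{eq:hoef} holds at every stage.

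If $|B_j|\ge1/2$ and $|\nu_{kj}|\le1/(8K)$, then $\alpha_{kj}$ is within $1/(2K)$ of $\Theta_j$. Also, $\alpha_{kj}-\Theta_j$ has a symmetric law. So when $|B_j|\ge1/2$, the conditional mean of $B_{j+1}$ is $e^{\ii K\Theta_j}$ times a real number that is at least $\cos(1/2)-2m^{-3}>0.6$.

Fix a node $k$. Consider the event that $\varepsilon_j\le0.1$ and $|\nu_{kj}|\le1/(8K)$ for all $j\le s$. It fails with probability at most $(s+1)(4e^{-m/400}+m^{-3})\le C/m^2$. On this event, by induction, the angles have real representatives satisfying
\[
\Theta_0=\beta\theta+\delta_0,\qquad\Theta_{j+1}=K\Theta_j+\delta_{j+1},\qquad|\delta_j|\le3\varepsilon_j,\qquad|\alpha_{kj}-\Theta_j|\le\frac1{2K}.
\]
These representatives obey $|\alpha_{k,j+1}-K\alpha_{kj}|<\pi$. The node picks any representative of $\alpha_{k0}$, and then successively picks the representative of each angle nearest to $K$ times the previous one. In this way it recovers $K^{-s}\alpha_{ks}$ modulo $2\pi$. This number differs from $\beta\theta$ by at most $3\sum_jK^{-j}\varepsilon_j+K^{-s}$. Now \eqref{eq:fourth} follows from \eqref{eq:hoef} and Minkowski's inequality. Each of the $2g$ runs takes at most $C_\epsilon$ iterations.

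\emph{Part (b).} Here the constants in $O(\cdot)$ may depend on $b$, $\rho$ and $g$. Each node packs the $4g$ stage-zero signs of all its runs into $\lceil4g/b\rceil$ points of $\Ac_b$ and transmits them. By interpolation, each sign is a polynomial function of the point $u\in\Ac_b$ that carries it. The Hermite polynomials satisfy $\E[{\rm He}_l(u+n)]=u^l$ for $n\sim\mathcal N(0,1)$. So a listener has an unbiased estimate of each sign, and each moment of this estimate is $O(1)$.

Fix a run, and condition on stage-zero transmissions with $\varepsilon_0\le0.1$. By averaging its estimates, node $k$ obtains $B_0+\nu_k$. The $\nu_k$ are independent across $k$, and each is an average of $m$ independent centred terms. Thus $\E[\nu_k]=0$ and $\E|\nu_k|^{12}=O(m^{-6})$. Let $\alpha_k$ be the representative of $\arg(B_0+\nu_k)$ nearest to $\Theta_0$, so that $|\alpha_k-\Theta_0|\le2\pi|\nu_k|$. Put $K=\lceil m^{1/4}\rceil$. Then
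\[
\big|e^{\ii K(\alpha_k-\Theta_0)}-1-\ii K\,{\rm Im}(\nu_k/B_0)\big|\le CK^2|\nu_k|^2.
\]
This follows from Taylor's theorem when $|\nu_k|\le1/4$, and from the triangle inequality otherwise. Since the linear term has mean zero, $\E[e^{\ii K\alpha_k}]=e^{\ii K\Theta_0}+O(m^{-1/2})$.

Assign disjoint teams of $\lfloor m/(2g)\rfloor$ nodes to the $2g$ runs. In two further iterations, each team member sends the phase $K\alpha_k$ of its own run, using the levels $\pm\sqrt\rho$. By averaging the signals of a team, any node obtains $e^{\ii K\Theta_0}$, and hence $K\Theta_0$ modulo $2\pi$, with an error of fourth moment $O(m^{-2})$. Apply \eqref{eq:unwrap} to $\Theta_0$, with $K$ in place of $\beta$ and the node's own $\alpha_k$ as the rough estimate. The indicator there is non-zero with probability $O(K^{12}m^{-6})=O(m^{-3})$. So the node obtains $\Theta_0$ modulo $2\pi$ with an error of fourth moment $O(m^{-3})$. Together with \eqref{eq:hoef}, this gives $\E[e^4]\le C/m^2+O(m^{-3})$, which is \eqref{eq:fourth} for large $m$.
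\end{IEEEproof}

The recursion in part (a) is a non-linear consensus iteration with bounded transmissions, but it is deliberately unstable. Each stage multiplies the common phase by $K$, until differences that no single listener could resolve become visible to all.

\subsection{Speed of Consensus on Clustered Graphs}
\begin{thm}\label{thm:cluster}
Let \textbf{(A1)}--\textbf{(A3)} hold, and let $\G$ be $m$-clustered with $m\ge2$.
\begin{enumerate}
\item[(a)] If $\rho\le1$, $\epsilon>0$ and $m\ge\rho^{-1-\epsilon}$, then $R\ge c_\epsilon\sqrt\rho$ for every $b\le\infty$. For $b=1$ we also have $R\le C\sqrt\rho$.
\item[(b)] For every $b<\infty$ and $\rho>0$ there is $m_0(b,\rho)$ such that, if $m\ge m_0(b,\rho)$, then
\[
R\asymp\min\{b,\ln(1+\sqrt{b\rho})\}.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The upper bounds follow from \eqref{eq:allb}. For the lower bounds we construct a frame. Divide each cluster into $g\le m$ groups of at most $3m/g$ nodes. All nodes transmit their symbols simultaneously, repeating them $Q$ times. For each group $S$, every node adds the signals it hears from $S$. After rescaling, it has the sum of the symbols in $S$ in Gaussian noise of variance $|S|/(Q\Delta^2)$. These noises are independent across nodes and groups. Lemma \ref{lem:pool} reduces the MSE to at most
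\[
\frac{C_0}m\cdot\frac{3m}{gQ\Delta^2}\le\frac{3C_0\,p^2}{gQ\rho}.
\]
With $C_1=3\cdot10^4C_0$, we therefore have a frame whenever
\begin{equation}\label{eq:design}
gQ\rho\ge C_1p^2.
\end{equation}
Its length $F$ is $Q$ plus the time spent on pooling. Since $F\ge Q$ and $m\ge g$, condition \eqref{eq:design} also implies $Fm\rho\ge10^4p^2$. So Lemma \ref{lem:net} gives $R\ge c(\ln p)/F$.

For (a), take $p=2$, $g=\lceil\rho^{-1/2}\rceil\le m$ and $Q=\lceil4C_1\rho^{-1/2}\rceil$. Then $F\le C_\epsilon\rho^{-1/2}$.

For (b), take $g=bQ$, so that $F=5Q+2$ and \eqref{eq:design} reads $b\rho Q^2\ge C_1p^2$. If $b\rho\le4C_1$, choose $p=2$ and $Q=\lceil\sqrt{4C_1/(b\rho)}\,\rceil$. This gives $R\ge c\sqrt{b\rho}$. Otherwise choose $Q=1$ and $p=\min\{2^b,\lfloor\sqrt{b\rho/C_1}\rfloor\}\ge2$. This gives $R\ge c\ln p\ge c\min\{b,\ln(1+\sqrt{b\rho})\}$. In both cases $g$ depends only on $b$ and $\rho$, and hence so does the required cluster size.
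\end{IEEEproof}

Condition \eqref{eq:design} explains the square root. The SNR gains from repetition and from pooling multiply, while the times they take only add.

\section{Comparison of Network Topologies}\label{sec:comp}
We first compare two networks with the same number of nodes, the same degree and the same radios.

\begin{cor}\label{cor:rev}
Assume \textbf{(A1)}--\textbf{(A3)} with any $b\le\infty$. Fix $\rho<1$, $\epsilon>0$ and an integer $m\ge\rho^{-1-\epsilon}$. Let $d=4m$, and let $N\to\infty$ through multiples of $m$. The ring lattice of degree $d$ has $\lambda_2\to0$ and $R\ge c_\epsilon\sqrt\rho$. With probability tending to one, a uniformly random $d$-regular graph has $\lambda_2\ge d-2\sqrt d$ and $R\le576\rho$.
\end{cor}
\begin{IEEEproof}
The bound for the lattice is Theorem \ref{thm:cluster}(a). The bound on $\lambda_2$ for the random graph follows from Friedman's theorem \cite{Fri}, by which its second adjacency eigenvalue is at most $2\sqrt{d-1}+o(1)$ with probability tending to one. For fixed $d$ and $L$, the number of its cycles of length at most $2L$ is bounded in probability \cite{Wor}. So is the number of nodes that are not $L$-tree-like, and Theorem \ref{thm:tree} applies.
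\end{IEEEproof}

The degree used here is nearly the smallest possible. Since $H\le d_{\max}\rho$, Theorem \ref{thm:all} gives $R\le C\rho\sqrt{d_{\max}}$. An exponent of order $\sqrt\rho$ therefore requires $d_{\max}$ of order at least $1/\rho$.

Next we consider analog transmitters at a fixed SNR.

\begin{cor}\label{cor:analog}
Assume \textbf{(A1)}--\textbf{(A3)} with $b=\infty$, and fix $\rho>0$. On the complete graph, $R\to\infty$ as $N\to\infty$. On every graph with $N$ nodes, $R\le\frac12\ln\ln N+O(1)$, where the last term depends only on $\rho$.
\end{cor}
\begin{IEEEproof}
Since $\Ac_b\subset\Ac_\infty$, the first claim follows from Theorem \ref{thm:cluster}(b) with arbitrarily large $b$. The second follows from \eqref{eq:all} with $q=\lceil H\rceil$.
\end{IEEEproof}

For comparison, the cut-set bound on the complete graph is $\frac12\ln N+O(1)$. Density can thus make analog consensus arbitrarily fast at a fixed peak power, but the growth is exponentially slower than cuts would suggest.

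Finally, our upper bounds use only \textbf{(A3$'$)}, while our algorithms obey \textbf{(A3)}. In every case where we have determined the order of $R$, replacing the peak constraint by an average power constraint can therefore gain at most a constant factor.

\section{Conclusions}\label{sec:concl}
The best error exponent of average consensus with bounded broadcasts and independent Gaussian noise has been determined, up to constant factors, on locally tree-like graphs. For transmitters with finitely many levels, it has also been determined on graphs with sufficiently large clusters. These two classes have the smallest and the largest order of exponent that a connected network can have. At low SNR with two levels, the orders are $\rho$ and $\sqrt\rho$, and a large algebraic connectivity is neither necessary nor sufficient for the larger one.

Several limitations remain. For graphs outside the two classes we have only the bounds of Theorems \ref{thm:all} and \ref{thm:basic}. For analog transmission on the complete graph, Corollary \ref{cor:analog} does not identify the exact growth in $N$. The constants have not been optimized. The algorithms use knowledge of the graph and a code obtained by a random construction, and we make no claim that they are computationally efficient.

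\begin{thebibliography}{99}
\bibitem{DTBS} S. Dasarathan, C. Tepedelenlio\u{g}lu, M. Banavar, and A. Spanias, ``Non-linear distributed average consensus using bounded transmissions,'' arXiv:1302.5371, 2013.
\bibitem{XB} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol. 53, 2004.
\bibitem{KAM} S. Kar, S. Aldosari, and J. M. F. Moura, ``Topology for distributed inference on graphs,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{OS} R. Olfati-Saber, ``Algebraic connectivity ratio of Ramanujan graphs,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{KM} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks: Link failures and channel noise,'' arXiv:0711.3915, 2007.
\bibitem{DTBS2} S. Dasarathan, C. Tepedelenlio\u{g}lu, M. Banavar, and A. Spanias, ``Robust consensus in the presence of impulsive channel noise,'' arXiv:1408.3704, 2014.
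\bibitem{RW} R. Rajagopal and M. J. Wainwright, ``Network-based consensus averaging with general noisy channels,'' arXiv:0805.0438, 2008.
\bibitem{NW} N. Noorshams and M. J. Wainwright, ``Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links,'' arXiv:1302.2129, 2013.
\bibitem{survey} Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, ``Distributed consensus, optimization, and learning under communication constraints,'' arXiv:2611.06524, 2026.
\bibitem{CCFG} R. Carli, G. Como, P. Frasca, and F. Garin, ``Distributed averaging on digital erasure networks,'' \emph{Automatica}, vol. 47, pp. 115--121, 2011.
\bibitem{ASD} O. Ayaso, D. Shah, and M. A. Dahleh, ``Information theoretic bounds for distributed computation over networks of point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{CD} G. Como and M. A. Dahleh, ``Lower bounds on the estimation error in problems of distributed computation,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2009.
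\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic lower bounds for distributed function computation,'' arXiv:1509.00514, 2015.
\bibitem{JWG} S.-W. Jeon, C.-Y. Wang, and M. Gastpar, ``Computation over Gaussian networks with orthogonal components,'' arXiv:1310.7112, 2013.
\bibitem{ZS} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{Gal} R. G. Gallager, ``Finding parity in a simple broadcast network,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{KuM} E. Kushilevitz and Y. Mansour, ``Computation in noisy radio networks,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 1998.
\bibitem{GKS} N. Goyal, G. Kindler, and M. Saks, ``Lower bounds for the noisy broadcast problem,'' \emph{SIAM J. Comput.}, vol. 37, 2008.
\bibitem{DKMR} C. Dutta, Y. Kanoria, D. Manjunath, and J. Radhakrishnan, ``A tight lower bound for parity in noisy communication networks,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2008.
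\bibitem{BZV} T. Berger, Z. Zhang, and H. Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{ND} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{TN} C. Tepedelenlio\u{g}lu and A. B. Narasimhamurthy, ``Universal distributed estimation over multiple access channels with constant modulus signaling,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{Kit} A. Yu. Kitaev, ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026, 1995.
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LO} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303, 2018.
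\bibitem{LvHV} J. Liu, R. van Handel, and S. Verd\'u, ``Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp. 943--947.
\bibitem{WO} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 1023--1037, 2018.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.
\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Fri} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
\bibitem{Wor} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1999.
\end{thebibliography}
\end{document}
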